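# The limits of tail integration for bounding causal effects on the always-survivor and entire populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cui and Yang (2024) propose to bound an average causal effect by bounding the difference between two tail probabilities at every threshold and then integrating. We determine how far this approach can be improved when outcomes lie in $[0,1]$. We allow the best valid integrand, computed from the entire observed distribution, and study the largest amount by which its integral can exceed the sharp bound. For the pooled always-survivor population, with a $J$-valued covariate and no monotonicity, this amount is exactly $1-1/J$. For the entire population, with a binary treatment, a randomized $K$-valued instrument and no monotonicity, it is zero for $K=2$, is positive for $K\ge3$, and tends to $1/2$. If nobody is treated in one arm, it tends to $1/e$, at a distance of exact order $K^{-1/2}$. With sufficiently many arms, the average effect can be point identified while every tail-integration interval is almost as wide as the interval that uses no instrument.

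## 1 Introduction

Randomization does not identify a causal effect when some subjects die before the outcome is recorded or do not take the assigned treatment. Both problems can be described by principal strata (Frangakis and Rubin, 2002), and both lead to bounds. For a binary outcome, the bounds are the values of finite optimization problems. It is therefore attractive to treat a general outcome one threshold at a time.

For truncation by death, Zhang and Rubin (2003) bounded the survivor average causal effect (SACE). Imai (2008) and Lee (2009) established sharpness using trimming arguments related to Horowitz and Manski (1995). Without monotonicity, the weights of the covariate cells are also unknown. Freiman and Small (2014) optimized over these weights for a binary covariate, and Semenova, Khandamiryan and Korobka (2026) obtained the sharp bounds for general covariates.

For noncompliance, Balke and Pearl (1997) derived sharp bounds on the average causal effect (ACE) with binary variables. Richardson and Robins (2014) allowed a multivalued instrument, and Kitagawa (2021) allowed a continuous outcome with a binary instrument. Song et al. (2024) characterized all compatible distributions in the categorical model. Boushehrian et al. (2026) proved that sharp formulas need exponentially many linear terms, a result about their size and not about the error of simpler bounds.

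Chen, Cui and Yang (2024) treat both problems in one framework: they solve a Balke–Pearl program at each threshold and integrate the solutions. Levis et al. (2025) also use thresholding to extend the Balke–Pearl bounds. However, different thresholds may require different extremal distributions. The distinction between pointwise and simultaneous sharpness is familiar (Firpo and Ridder, 2019; see also Qi and Xiong, 2026). To our knowledge, its worst-case cost in these two models has not been determined.

That cost limits every improvement of the integrand. Our contributions, for outcomes in $[0,1]$ and without monotonicity, are as follows. (1) For the SACE with $J$ covariate values, the worst-case cost is exactly $1-1/J$. (2) For the ACE of a binary treatment with $K$ randomized arms, it lies between $1/2-5/\sqrt K$ and $1/2-1/(2K)$. (3) When one arm is wholly untreated, it is $1/e-\Theta(K^{-1/2})$. (4) All three constants are attained or approached at distributions that point identify the effect.

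Section 2 defines the problem. Section 3 treats truncation by death, and Section 4 treats noncompliance. Section 5 gives a three-arm example, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 The tail-integration problem

Let $Y(0)$ and $Y(1)$ be the potential outcomes. We assume consistency and no interference, and we fix the scale of the outcome.

**Assumption 1 (Bounded outcomes).** The potential outcomes, where defined, are known to lie in $[0,1]$.

We consider two designs. Neither imposes monotonicity.

**Assumption 2 (Truncation by death).** The treatment $Z\in\{0,1\}$ is independent of $\{Y(0),Y(1),S(0),S(1)\}$ given $W\in\{1,\dots,J\}$, and $0<\Pr(Z=1\mid W)<1$. We observe $W$, $Z$, the survival indicator $S=S(Z)$ and, if $S=1$, the outcome $Y=Y(Z)$. The target population is $\{S(0)=S(1)=1\}$, which has positive probability.

**Assumption 3 (Noncompliance).** The assignment $Z$ has support $\{1,\dots,K\}$ and is independent of $\{Y(0),Y(1),D(1),\dots,D(K)\}$, where $D(z)\in\{0,1\}$. We observe $Z$, $D=D(Z)$ and $Y=Y(D)$. The target is the entire population.

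Let $\mathcal Q(P)$ be the set of laws of the potential variables that are compatible with the observed law $P$. We consider only $P$ for which this set is nonempty. For $Q\in\mathcal Q(P)$ and $0\le y<1$, put

$$H_Q(y)=Q\{Y(1)>y\mid\text{target}\}-Q\{Y(0)>y\mid\text{target}\}.$$

The average effect under $Q$ is $\int_0^1H_Q$. A *tail-integration upper bound* is a number $\int_0^1R$, where $R\ge H_Q$ for every $Q\in\mathcal Q(P)$. The function $R$ may depend on all of $P$. Define

$$U=\sup_{Q\in\mathcal Q(P)}\int_0^1H_Q,\qquad H^*(y)=\sup_{Q\in\mathcal Q(P)}H_Q(y),\qquad U^*=\int_0^1H^*.$$

The function $H^*$ is Borel, being a supremum of right-continuous functions. Thus $U$ is the sharp upper bound, and $U^*$ is the smallest tail-integration upper bound. We call

$$g(P)=U^*-U\ge0$$

the *gap*. Lower bounds are defined by reversing the inequalities.

Merging outcome values can by itself destroy identification (see arXiv:2612.43569, Appendix A.7). That loss plays no part in $g(P)$, because $H^*$ uses the uncoarsened data.

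Throughout, $|\mu|$ denotes the mass of a measure $\mu$.

## 3 The gap for the always-survivor population

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $J\ge1$,*

$$\max_P g(P)=1-\frac1J .$$

*The maximum is attained at a law that point identifies the SACE.*

The upper bound is proved in Appendix A.1. For attainment, let $W$ be uniform, and let the survival probability be $1/2$ in every arm and cell. In cell $w$, give the survivors outcome $w/J$ under treatment and $(w-1)/J$ under control. The SACE equals $1/J$ under every compatible law. The always-survivors may all belong to any single cell, so $H^*\equiv1$ and $g(P)=1-1/J$.

The lower bound does not depend on cells having no always-survivors. If the survival probability is $(1+\eta)/2$, their share is at least $\eta$ in every cell. The SACE is still $1/J$, and

$$H^*\equiv\frac{1+\eta}{1+\eta+2(J-1)\eta}\longrightarrow1\qquad(\eta\downarrow0).$$

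The stochastic dominance assumption of Chen, Cui and Yang holds with equality in these examples, so it does not remove the gap. Monotonicity does remove it, because it identifies the cell weights, after which a single trimming is optimal at all thresholds.

**Remark 3.1.** The unconditional SACE interval in Theorem 3.1 of Chen, Cui and Yang can be narrower than our result permits. It fixes the always-survivor share at its minimum in every cell, and this is not valid in general. Semenova, Khandamiryan and Korobka (2026) explain why minimal shares can miss the endpoint.

For a direct check, take two equally likely cells with survival probability $0.6$ in both arms. Let the survivors' treated and control outcomes be $1$ and $0$ in the first cell, and $0$ and $1$ in the second. The formula of Chen, Cui and Yang gives the interval $\{0\}$. However, each cell's always-survivor share ranges over $[0.2,0.6]$, so the SACE ranges over $[-1/2,1/2]$.

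## 4 The gap for the entire population

Under Assumptions 1 and 3, let $\Gamma_K$ be the supremum of $g(P)$ over laws with $K$ arms. Duplicating an arm shows that $\Gamma_K$ is nondecreasing.

### 4.1 Two and three arms

**Proposition 4.1.** *Under Assumptions 1 and 3, $\Gamma_2=0$ and $\Gamma_3\ge1/15$.*

The first statement is essentially contained in Kitagawa (2021), and a short proof is given in Appendix A.2. The second is proved in Section 5. Thus a suitable integrand always makes tail integration sharp with a binary instrument, but not with three arms.

### 4.2 Any number of arms

**Theorem 4.1.** *Under Assumptions 1 and 3, for every $K\ge2$,*

$$\frac12-\frac5{\sqrt K}\le\Gamma_K\le\frac12-\frac1{2K}.$$

*Moreover, for every $\varepsilon\in(0,1/2)$ there is an observed law, with finitely many arms and outcome values, under which the ACE is point identified at some value $\theta$ and every tail-integration interval contains*

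$$[\theta-\tfrac12+\varepsilon,\ \theta+\tfrac12-\varepsilon].$$

The proof is given in Appendices A.3 and A.6. The interval of Manski (1990), which uses no instrument, has width one. Tail integration can therefore lose almost all the information that an instrument provides about the ACE, even with a sharp integrand.

### 4.3 One-sided noncompliance

Let $\Gamma_K^0$ be the supremum of $g(P)$ over laws with $K$ arms, at least one of which satisfies $\Pr(D=1\mid Z=z)=0$.

**Theorem 4.2.** *Under Assumptions 1 and 3, for every $K\ge2$,*

$$\frac1e-\frac4{\sqrt K}\le\Gamma_K^0\le\frac1{e+K^{-1/2}}.$$

*In particular, $1/e-\Gamma_K^0=\Theta(K^{-1/2})$. The lower bound also holds among laws that point identify the ACE.*

The proof is given in Appendices A.3 and A.5. The constant comes from Markov's inequality. If only the mean $m$ of a distribution on $[0,1]$ is known, its integrated tail envelope is $m+m\log(1/m)$. The excess over $m$ is largest at $m=1/e$.

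The difficulty is to construct an experiment that reveals the mean of $Y(1)$ and almost nothing else about it. We use a small auxiliary population whose distribution is subject to a single linear equation. The remaining arms force the rest of the population to copy its unknown parameters.

## 5 A numerical example

Consider the following observed law. Each listed outcome has probability $1/5$ within its arm.

| Arm | Outcomes of the treated | Outcomes of the untreated |
|---|---|---|
| 1 | $0,\ 1/3,\ 2/3$ | $1,\ 1$ |
| 2 | $0,\ 1/3$ | $0,\ 0,\ 1$ |
| 3 | $0,\ 2/3$ | $0,\ 0,\ 1$ |

A subject with $Y(1)\notin\{0,1/3\}$ is untreated in arm 2. If the subject is treated in arm 1, the outcome there is $2/3$. Otherwise $Y(0)=1$, and this outcome is observed in arm 2. Each possibility has probability at most $1/5$, so $Q\{Y(1)\notin\{0,1/3\}\}\le2/5$. Arm 3 gives the same bound for $\{0,2/3\}$. Since

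$$v\le\tfrac23\mathbf 1\{v\notin\{0,1/3\}\}+\tfrac13\mathbf 1\{v\notin\{0,2/3\}\}\qquad(0\le v\le1),$$

we obtain $E\,Y(1)\le2/5$. Arm 1 gives $E\,Y(0)\ge2/5$. Hence $U\le0$.

Write a subject as $(Y(0),Y(1);\text{arms in which treated})$. The uniform distributions on the following two lists both reproduce the table:

$$\begin{aligned}
Q:&\quad(0,0;123),\ (0,\tfrac13;1),\ (1,\tfrac13;2),\ (0,\tfrac23;1),\ (1,\tfrac23;3),\\
Q':&\quad(0,0;1),\ (1,0;23),\ (0,\tfrac13;12),\ (0,\tfrac23;13),\ (1,1;\varnothing).
\end{aligned}$$

On the successive thirds of $[0,1)$, the values of $5H_Q$ are $(2,0,-2)$ and those of $5H_{Q'}$ are $(1,0,-1)$. Therefore $U=0$ and $U^*\ge1/15$. These data exclude a positive ACE, but no tail-integration bound can show it.

## 6 Discussion

For bounded outcomes, we have found the worst-case error that remains after the integrand in the framework of Chen, Cui and Yang is made as tight as possible. This error vanishes for the SACE without covariates or under monotonicity, and for the ACE with a binary instrument. In the other settings studied here, sharpness in general requires a single optimization across thresholds.

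The results concern population bounds and worst cases. They do not imply that the gap is large in a typical study. For unrestricted noncompliance we have determined the limit $1/2$ but not the order of $1/2-\Gamma_K$, which Theorem 4.1 places between $K^{-1}$ and $K^{-1/2}$.

## Appendix A: Proofs of theoretical results

### A.1 Proof of the upper bound in Theorem 3.1

Let $\nu_{zw}(\cdot)=\Pr(W=w)\Pr(S=1,Y\in\cdot\mid Z=z,W=w)$. The mass $\pi_w$ of always-survivors in cell $w$ ranges over $[l_w,r_w]$, where

$$l_w=\{|\nu_{0w}|+|\nu_{1w}|-\Pr(W=w)\}_+,\qquad r_w=\min(|\nu_{0w}|,|\nu_{1w}|).$$

Any submeasures of $\nu_{0w}$ and $\nu_{1w}$ with mass $\pi_w$ can be assigned to the always-survivors, the remainders going to the harmed and protected strata. Given $\pi$, taking the highest treated and lowest control outcomes maximizes $H_Q$ at all thresholds. The resulting curve is

$$H_\pi(y)=\frac{\sum_w\int_0^{\pi_w}\phi_w(y,u)\,du}{\sum_w\pi_w},\qquad \phi_w(y,u)=\mathbf 1\{u<\nu_{1w}(y,1]\}+\mathbf 1\{u<\nu_{0w}[0,y]\}-1 .$$

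Hence $U=\sup_\pi\int H_\pi$ and $H^*=\sup_\pi H_\pi$, where $\sum_w\pi_w>0$.

The function $\phi_w$ takes values in $\{-1,0,1\}$ and is nonincreasing in $u$. For fixed $u$ it cannot take both values $1$ and $-1$. Indeed, if it equals $1$ at $y$, then the first indicator equals one to the left of $y$, and the second equals one to the right.

Call a point $(w,u)$, with $0<u<r_w$, *negative* if $\phi_w(\cdot,u)$ takes the value $-1$, and *nonnegative* otherwise. Within a cell, the nonnegative points come first. Call the point *forced* if $u\le l_w$, and *optional* otherwise. An allocation $\pi$ consists of all forced points and an initial segment of the optional points in each cell.

If $J=1$, then $H_\pi$ is nonincreasing in $\pi$, and monotone convergence gives $g=0$. Let $J\ge2$, $c=1-1/J$ and $L=\sum_wl_w$. Note that $U^*\le\min(1,JU)$ implies $g\le c$.

**Case 1: $L=0$.** For each cell with $r_w>0$, put $h_w=\lim_{u\downarrow0}\phi_w(\cdot,u)$. Then $H^*\le\max_wh_w$ and $\int h_w\le U$. Each $h_w$ is everywhere nonnegative or everywhere nonpositive. If some are nonnegative, their sum bounds $H^*$, so $U^*\le\min(1,JU)$. Otherwise, the same argument applied to $1+h_w$ gives $1+U^*\le\min\{1,J(1+U)\}$. In both situations $g\le c$.

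In the remaining cases $L>0$.

**Case 2: $U\ge0$ and the forced negative points have mass zero.** Let $k_w(y)$ be the mass of the points in cell $w$ with $\phi_w(y,u)=1$. Then $H^*\le\min(1,\sum_wk_w/L)$. In each cell, take nonnegative points up to mass $L$. This allocation has mass at most $JL$ and numerator $\sum_w\min(L,k_w)\ge LH^*$. Hence $U^*\le\min(1,JU)$.

**Case 3: $U\ge0$ and the forced negative points have positive mass.** Rescale so that $L=1$, and denote that mass by $\beta$. Let $F(y)\in[-\beta,1-\beta]$ be the integral of $\phi$ over the forced points. Let $A(y)$ be the mass of the optional points with $\phi=1$, and put $v=F+A$.

An allocation containing mass $a\le A$ of these optional points has numerator at most $F+a$ and mass at least $1+a$. Therefore

$$H^*\le\frac{v_+}{1+A}\le\frac{v_+}{\max(1,v+\beta)} .$$

At most $J-1$ cells have optional nonnegative points. In each, add such points up to mass $1+J\beta$. With $\kappa=1+(J-1)\beta$, this allocation has mass at most $J\kappa$ and numerator at least $F+\min(A,1+J\beta)\ge\min(v,\kappa)$. Since $U\ge0$, it follows that $\int\min(v,\kappa)\le J\kappa U$. It therefore suffices to prove

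$$\frac{v_+}{\max(1,v+\beta)}\le c+\frac{\min(v,\kappa)}{J\kappa}=1-\frac{(\kappa-v)_+}{J\kappa}.$$

This is immediate for $v\ge\kappa$. The other ranges follow from these inequalities:

- For $-\beta\le v\le0$, we have $\kappa-v\le2\kappa\le J\kappa$.
- For $0\le v\le1-\beta$, we have $\kappa-v\le J(1-v)\le J\kappa(1-v)$.
- For $v=1-\beta+h$ with $0\le h\le J\beta$, we have $(\kappa-v)(v+\beta)=(J\beta-h)(1+h)\le J\beta+J^2\beta^2/4\le J\kappa\beta$.

**Case 4: $U<0$.** Take as a base allocation all forced points and all nonnegative points, and rescale its mass to one. Let $F$ be its curve, let $\beta_w$ be the forced negative mass in cell $w$, and put $\beta=\sum_w\beta_w$. Then $-\beta\le F\le1-\beta$ and $-\beta\le\int F\le U<0$.

At a given threshold, every allocation has numerator $n\le F$ and mass at least $\beta+n_+$. Thus

$$H^*\le\frac{F_+}{F_++\beta}\le\frac{F+\beta}{4\beta}.\tag{A.1}$$

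It follows that $g\le(U+\beta)/(4\beta)-U\le\max(1/4,\beta)$. This settles the case $\beta\le c$.

Suppose now that $\xi=1-\beta<1/J$. Put

$$\tau=1-J\xi,\qquad\lambda_w=(\tau-\beta_w)_+,\qquad\Lambda=1+(J-1)\tau=J(\xi+\tau).$$

Since $\tau\le\beta$, we have $\sum_w\lambda_w=J\tau-\sum_w\min(\tau,\beta_w)\le\Lambda-1$. In cell $w$, add to the base allocation optional negative points up to mass $\lambda_w$. Let $b_w(y)$ be the mass of all optional negative points of that cell with $\phi_w(y,u)=0$, and put $B=\sum_wb_w$. The new curve $H^\circ$ satisfies

$$1+H^\circ\ge\frac{1+F+\sum_w\min(b_w,\lambda_w)}{\Lambda}.$$

We show that $1+H^\circ-H^*\ge1/J$ at every threshold, which gives $g\le c$.

*Thresholds with $F\ge0$.* By (A.1) and the tangent line at $F=\xi$, we have $H^*\le\xi^2+\beta F$. Also $1/\Lambda\ge\{1+(J-1)\xi\}/J$. Hence

$$1+H^\circ-H^*\ge\frac{(1+F)\{1+(J-1)\xi\}}J-\xi^2-\beta F .$$

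The right side is affine in $F\in[0,\xi]$. Its endpoint values are $1/J+\xi(c-\xi)$ and $1/J+c\xi^2$, and both are at least $1/J$.

*Thresholds with $F<0$.* Every allocation has numerator $F-t$ and mass at most $1+B+t$. Here $t\ge0$ is the mass of the omitted points with $\phi=1$ plus that of the included optional points with $\phi=-1$. Consequently $H^*\le F/(1+B)<0$.

If $b_w>\lambda_w$ for some $w$, then no forced point of that cell has $\phi=-1$ at this threshold. So $1+F\ge\xi+\beta_w$, and $1+H^\circ\ge(\xi+\tau)/\Lambda=1/J$. Otherwise $1+B\le\Lambda\le J$, and

$$1+H^\circ-H^*\ge\frac{1+F+B}{\Lambda}-\frac F{1+B}\ge\frac{1+B}\Lambda\ge\frac1J.\qquad\blacksquare$$

### A.2 Proof that $\Gamma_2=0$

From now on, write

$$p_z(\cdot)=\Pr(Y\in\cdot,D=1\mid Z=z),\qquad q_z(\cdot)=\Pr(Y\in\cdot,D=0\mid Z=z).$$

The $Y(1)$-measure of the always-takers is dominated by $p_1\wedge p_2$. The $Y(0)$-measure of the never-takers is dominated by $q_1\wedge q_2$. Their masses differ by $|p_1|+|p_2|-1$. Let $(a,n)$ be the largest pair of masses satisfying these restrictions. For $y<1$, every compatible law satisfies

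$$\begin{aligned}
Q\{Y(1)\le y\}&\ge(p_1+p_2)[0,y]-\min\{a,(p_1\wedge p_2)[0,y]\},\\
Q\{Y(0)>y\}&\ge(q_1+q_2)(y,1]-\min\{n,(q_1\wedge q_2)(y,1]\}.
\end{aligned}$$

Give the always-takers the lowest submeasure $\rho_1\le p_1\wedge p_2$ of mass $a$, with $Y(0)=0$. Give the never-takers the highest submeasure $\rho_0\le q_1\wedge q_2$ of mass $n$, with $Y(1)=1$. For the subjects treated only in arm $z$, couple $p_z-\rho_1$ with $q_{3-z}-\rho_0$; these measures have equal mass. The resulting law is compatible and attains both inequalities for all $y$. Its curve is therefore $H^*$. $\blacksquare$

### A.3 Proof of the upper bounds in Theorems 4.1 and 4.2

Setting $Y(1)=1$ for subjects who are never treated, and $Y(0)=0$ for those who are always treated, preserves compatibility and cannot decrease $H_Q$. We restrict attention to such laws.

Let $\bar p$ and $\bar q$ be the smallest measures dominating all the $p_z$ and all the $q_z$, respectively. The marginals of $Y(1)$ and $Y(0)$ are $\bar p+\sigma_1$ and $\bar q+\sigma_0$, with $\sigma_0,\sigma_1\ge0$. The masses $m_1=1-|\bar p|$ and $m_0=1-|\bar q|$ are identified, and $m_0+m_1\le1$. A subject with $Y(1)<1$ is treated in some arm, and a subject with $Y(0)>0$ is untreated in some arm. The union bound gives

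$$\sigma_1\le(K-1)\bar p\ \text{ on }[0,1),\qquad\sigma_0\le(K-1)\bar q\ \text{ on }(0,1].\tag{A.2}$$

For $0<\epsilon<1$, write $y^+=\min(y+\epsilon,1)$.

**Theorem 4.1.** There is an identified function $h$, with integral zero, such that

$$H_Q(y)-U\le H_Q(y)-\int H_Q=h(y)+\int(\mathbf 1\{v>y\}-v)\,d\sigma_1(v)+\int(v-\mathbf 1\{v>y\})\,d\sigma_0(v).$$

In the $\sigma_1$ term, use

$$\mathbf 1\{v>y\}-v\le1-y^++(y^+-v)\mathbf 1\{y<v<y^+\}$$

and then (A.2). This gives a bound that does not depend on $Q$. Its integral over $y$ is at most

$$\tfrac12m_1(1-\epsilon)^2+\tfrac12(K-1)(1-m_1)\epsilon^2 .$$

The $\sigma_0$ term is treated in the same way, using $v-\mathbf 1\{v>y\}\le y^-+(v-y^-)\mathbf 1\{y^-<v\le y\}$ with $y^-=(y-\epsilon)_+$. Taking $\epsilon=1/K$ yields

$$g\le\frac{K-1}{2K^2}\{2+(K-2)(m_0+m_1)\}\le\frac{K-1}{2K}.$$

**Theorem 4.2.** The law of $Y(0)$ is now identified. Put $m=\sup_Q\int v\,d\sigma_1$, $G(y)=\sup_Q\sigma_1(y,1]$ and $\delta=|\bar p|$. Then $G\le1-\delta$, so $g=\int G-m\le1-\delta-m$.

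For every $Q$ we have $m\ge y^+\sigma_1(y,1]-\epsilon\,\sigma_1((y,y^+))$. By (A.2),

$$G(y)\le\frac{m+\epsilon K\bar p((y,y^+))}{y^+}.$$

Take $\epsilon=1/(e\sqrt K)$. Use this bound for $y\ge1/e-\epsilon$, where $y^+\ge1/e$, and use $G\le1-\delta$ elsewhere. Since $\int_{1/e-\epsilon}^1dy/y^+=1+\epsilon$ and $\int_0^1\bar p((y,y^+))\,dy\le\epsilon\delta$, we obtain

$$g\le(1/e-\epsilon)(1-\delta)+\epsilon m+e\epsilon^2K\delta=1/e-\epsilon(1-\delta-m)\le1/e-\epsilon g .$$

Thus $g\le1/(e+K^{-1/2})$. $\blacksquare$

### A.4 A construction and a lemma

We encode linear equations in the margins of a table, a device in the spirit of De Loera and Onn (2006).

Call a value of $Y(0)$ a *row* and a value of $Y(1)$ a *column*. A population is a finite measure on the resulting table, to be divided by its total mass $T$. An arm is specified by the cells that it treats. A row $r$ is *observed* in arm $z$ if $q_z\{r\}>0$, and a column is observed if it has positive $p_z$-mass. We repeatedly use the following fact and its transpose.

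> If no row of a finite set $I$ is observed in arm $z$, then, under every compatible law, all subjects in these rows are treated in that arm. Their $Y(1)$-measure is therefore dominated by $p_z$.

Fix integers $M,N\ge1$ and distinct columns $\mathcal C=\{c_0,\dots,c_M,\alpha,\omega\}$. For $1\ge s_1\ge\dots\ge s_M\ge0$, put

$$|s|=\sum_js_j,\qquad x(s)=\delta_{c_0}+\sum_{j=1}^Ms_j(\delta_{c_j}-\delta_{c_{j-1}}).$$

The *block* $\mathcal B(s)$ consists of the following distinct rows, each of mass one.

- There are $N$ *main rows*, each with distribution $x(s)$.
- For each $j=1,\dots,M$, form the directed cycle $c_j\to c_{j-1}\to\alpha\to\omega\to c_j$. Each arc $u\to v$ of cycle $j$ has an *arc row* with distribution $(1-s_j)\delta_u+s_j\delta_v$, and a *partner row* with distribution $s_j\delta_u+(1-s_j)\delta_v$. These $8M$ rows are called *auxiliary*.

We call the following $N+5M$ sets of rows *balanced*. For each such set $I$, the sum $b_I$ of the row distributions does not depend on $s$.

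| Type | Rows in $I$ | $b_I$ |
|---|---|---|
| (i) | The arc row $u\to v$ and its partner | $\delta_u+\delta_v$ |
| (ii) | The four arc rows of cycle $j$ | $\delta_{c_j}+\delta_{c_{j-1}}+\delta_\alpha+\delta_\omega$ |
| (iii) | One main row and all $M$ arc rows $c_j\to c_{j-1}$ | $\sum_{j=0}^M\delta_{c_j}$ |

Let $E$ be the set of the $M$ arc rows $\alpha\to\omega$. Their distributions sum to

$$(M-|s|)\delta_\alpha+|s|\delta_\omega.\tag{A.3}$$

**Lemma A.1.** *Let $\mu_r$ be nonnegative measures on $\mathcal C$, one for each row, with mass one for the auxiliary rows. Suppose that $\sum_{r\in I}\mu_r\le b_I$ for every balanced set $I$. Then there is a nonincreasing $s'\in[0,1]^M$ such that the auxiliary rows agree with those of $\mathcal B(s')$, and $\mu_r\le x(s')$ for every main row.*

*Proof.* For types (i) and (ii), the two sides have equal mass, so equality holds. By (i), each arc row has the form $(1-t)\delta_u+t\delta_v$ with $t\in[0,1]$, and its partner is complementary. By (ii), the values of $t$ on the incoming and outgoing arcs agree at each vertex of cycle $j$. Call their common value $s'_j$. Subtracting the arc rows in (iii) gives $\mu_r\le x(s')$. In particular $x(s')\ge0$, so $s'$ is nonincreasing. $\blacksquare$

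### A.5 Proof of the lower bound in Theorem 4.2

Set $c_j=j/M$, and take the population $\mathcal B(s)$ with $|s|=M/e$. Its mass is $T=N+8M$. Use one arm that treats nobody, one that treats $E$, and one that treats each balanced set. There are $N+5M+2$ arms, and the observed law is the same for all such $s$.

Under any compatible law, the untreated arm gives every row mass one. Every row belongs to a balanced set, so its distribution is carried by $\mathcal C$, and Lemma A.1 applies. The main rows have mass one and hence equal $x(s')$. The arm that treats $E$ gives $|s'|=M/e$, by (A.3). Thus the compatible outcome laws are exactly the blocks $\mathcal B(s')$ with $|s'|=M/e$.

The auxiliary rows, taken together, have fixed marginals. Hence, for an identified function $h$,

$$H_Q(y)=h(y)+(N/T)s'_j,\qquad(j-1)/M\le y<j/M .$$

The ACE is therefore point identified. The largest feasible value of $s'_j$ is $\min\{1,M/(ej)\}$, obtained by making $s'$ constant on $\{1,\dots,j\}$ and on its complement. Comparing the sum with $\int_0^1\min\{1,1/(ey)\}\,dy=2/e$ gives

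$$g=\frac NT\Big[\frac1M\sum_{j=1}^M\min\Big\{1,\frac M{ej}\Big\}-\frac1e\Big]\ge\frac NT\Big(\frac1e-\frac1M\Big).$$

For $K\ge36$, take $M=\lceil\sqrt K/2\rceil$ and $N=K-5M-2\ge1$. Then $T\ge K$, so

$$g\ge\frac1e-\frac1M-\frac{3M}K\ge\frac1e-\frac4{\sqrt K}.$$

For $K<36$ the asserted bound is negative, and any law with a wholly treated arm and a wholly untreated arm satisfies it. $\blacksquare$

### A.6 Proof of the remaining statements of Theorem 4.1

**The populations.** Take $\mathcal B(s)$ as a first block. As a second block, take the transpose of $\mathcal B(t)$ on new rows and columns. It has $N$ main columns, $8M$ auxiliary columns, and rows $\mathcal R=\{r_0,\dots,r_M,\alpha',\omega'\}$.

Require $|s|=|t|$. Add a *link* with mass $|s|$ on each of $(\alpha',\alpha)$ and $(\omega',\omega)$, and mass $M-|s|$ on each of $(\alpha',\omega)$ and $(\omega',\alpha)$. The total mass is $T=2N+18M$.

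Set $c_j=(j+1)/(M+1)$ and $r_j=j/(M+1)$. For $0<\eta<1/(M+1)$, place the main rows in $(1-\eta,1)$ and the main columns in $(0,\eta)$. The other values are arbitrary points of $[0,1]$, subject to distinctness.

**The arms.** The following table lists the treated cells.

| Arm | First block | Link | Second block |
|---|---|---|---|
| $O$ | None | None | All |
| $A_I$, for each balanced $I$ | Rows of $I$ | None | Main columns |
| $B$ | Rows of $E$ | Row $\alpha'$ | All |

Add the mirror arms $O'$, $A'_I$ and $B'$. These are obtained by interchanging the two blocks, rows with columns, and treated with untreated. There are $2(N+5M+2)$ arms in all.

The observed law does not depend on $(s,t)$. This follows from the definition of balanced sets and the fixed margins of the link. For arm $B$ we also use that (A.3) and row $\alpha'$ of the link sum to $M(\delta_\alpha+\delta_\omega)$.

Put $s_0=1$ and $t_{M+1}=0$. For a fixed function $h$, these populations have

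$$H_Q(y)=h(y)+\frac NT(s_j-t_{j+1}),\qquad\frac j{M+1}\le y<\frac{j+1}{M+1},\quad0\le j\le M.\tag{A.4}$$

They share the ACE $\theta=\int h+N/\{T(M+1)\}$. Choosing $s=t$, with $j$ ones followed by zeros, gives $s_j-t_{j+1}=1$. Hence

$$U^*\ge\theta+\frac NT\cdot\frac M{M+1}.\tag{A.5}$$

To bound $U$, consider an arbitrary compatible law, scaled to mass $T$.

**Step 1: the auxiliary rows and columns.** By the arms $A_I$, a subject in a main or auxiliary row has $Y(1)$ in $\mathcal C$ or in a main column. For each main column, some arm $A'_I$ observes neither that column nor any auxiliary row. The auxiliary rows are therefore carried by $\mathcal C$.

Arm $O$ observes no column of $\mathcal C$. All subjects in auxiliary rows are thus untreated there, so each auxiliary row has mass one. Apply Lemma A.1 to the restrictions of the rows to $\mathcal C$, obtaining a vector $s'$. The mirror argument gives a vector $t'$.

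**Step 2: the link.** The subjects with $Y(0)=\alpha'$ who are untreated in $O$ have mass $M$. They are treated in $O'$, so their column is $\alpha$, $\omega$, main or auxiliary. Main columns have no mass at $\alpha'$, by Step 1. Auxiliary columns have mass one and are therefore wholly treated in $O$. Hence these subjects lie in columns $\alpha$ and $\omega$. The same holds for $\omega'$.

The table $\{\alpha',\omega'\}\times\{\alpha,\omega\}$ thus has row sums at least $M$. By $O'$, its column sums are at most $M$. All four margins therefore equal $M$.

Arm $B$ bounds the masses of $(\alpha',\alpha)$ and $(\alpha',\omega)$ by $|s'|$ and $M-|s'|$, so the first mass equals $|s'|$. Arm $B'$ shows that it also equals $|t'|$. Hence $|s'|=|t'|$.

**Step 3: the other subjects.** The auxiliary rows, the auxiliary columns and the link have total mass $18M$ and identified marginals. The remaining mass $2N$ is exactly the mass observed in main rows or main columns in arm $O$. By Step 1, each remaining subject lies in a cell of one of three kinds:

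$$(\text{main row},c_j),\qquad(r_j,\text{main column}),\qquad(\text{main row},\text{main column}).$$

We integrate $Y(1)+\{1-Y(0)\}$ over these subjects. By Lemma A.1, the term $Y(1)$ contributes at most $N(1+|s'|)/(M+1)$ on the first kind. The term $1-Y(0)$ contributes at most $N\{1-|t'|/(M+1)\}$ on the second. Every other term is at most $\eta$ per unit mass. Since $|s'|=|t'|$, the total is at most

$$N+\frac N{M+1}+4\eta N .$$

For the constructed populations, the same total is at least $N+N/(M+1)$. Thus $U\le\theta+4\eta N/T\le\theta+2\eta$.

**The lower bound.** For $K\ge100$, take $M=\lfloor\sqrt K/4\rfloor$ and $N=\lfloor K/2\rfloor-5M-2\ge1$, duplicating an arm if $K$ is odd. Then $T\ge K$, and (A.5) gives

$$g\ge\frac12-\frac{9M}K-\frac1{2(M+1)}-2\eta\ge\frac12-\frac{17}{4\sqrt K}-2\eta .$$

A small $\eta$ gives the stated bound. For $K<100$ that bound is negative.

**Point identification.** Let $M$ and $N$ be arbitrary again. For each pair consisting of a main row and a main column, add one arm. In the first block it treats exactly the type (iii) set of that row. In the second block it leaves exactly the type (iii) set of that column untreated. It leaves the link untreated.

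The observed law of this arm does not depend on $(s,t)$, and it observes neither the given row nor the given column. Cells of the third kind are now empty. The remaining mass is still $2N$, which forces equality in all the inequalities of Lemma A.1. The compatible outcome laws are therefore exactly the constructed populations, and the ACE is point identified at $\theta$.

For $1\le j\le M-1$, let $t$ consist of $j+1$ ones followed by zeros. Let $s$ consist of $j-1$ ones followed by the constant $2/(M-j+1)$. Then $|s|=|t|$ and

$$s_j-t_{j+1}=-1+\frac2{M-j+1}.$$

For $j=0$ and $j=M$, use $s_j-t_{j+1}\le1$. By (A.4),

$$\int_0^1\inf_QH_Q(y)\,dy\le\theta-\frac NT\Big\{1-O\Big(\frac{\log M}M\Big)\Big\}.$$

Take $N=M^2$ and let $M\to\infty$, so that $N/T\to1/2$. Together with (A.5), this proves the last statement of Theorem 4.1. $\blacksquare$
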